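# Tree-Structure Expectation Propagation Needs Quadratically Fewer Rounds than Belief Propagation for LDPC Ensembles near the Capacity of the BEC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TEP decoder for low-density parity-check (LDPC) codes over the binary erasure channel (BEC) removes check nodes of degree two as well as those of degree one. We ask how many parallel rounds it needs near capacity, where a round processes every check that has degree one or two when the round begins. We fix the erasure probability $\epsilon$ and optimize over all standard irregular ensembles with degrees at least two, in the limit of infinite length. As the gap $\Delta$ to capacity vanishes, the minimum number of rounds is $(1+o(1))\sqrt{27\epsilon/(2\Delta)}$, whereas belief propagation (BP) with the flooding schedule needs at least $(4-o(1))\epsilon/\Delta$. This holds for any target bit erasure probability $P=o(\Delta)$ with $\log\log(1/P)=o(\Delta^{-1/2})$. A TEP round is not a local operation, since it computes connected components. We therefore also prove the upper bound at lengths polynomial in $1/\Delta$. This gives codes with $O(\log(1/\Delta))$ edges per bit that are decoded with high probability in time $O(\Delta^{-1/2}\log(1/\Delta))$ on a parallel random-access machine with one processor per edge.

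## I. Introduction

Low-density parity-check (LDPC) codes [1] can approach the capacity of the binary erasure channel (BEC) with very little decoding work. On this channel, belief propagation (BP) amounts to solving, again and again, a parity check with a single unknown [2], [3]. For erasure probability $\epsilon$ and rate $R=1-\epsilon-\Delta$, suitable degree distributions need only $O(\log(1/\Delta))$ operations per bit [2], [4].

The decoding delay behaves much worse, because these operations depend on one another. Khandekar and McEliece [5] conjectured that the number of iterations grows like $1/\Delta$. Sason and Wiechman [6] proved that an ensemble with a fraction $L_2$ of degree-two variables needs at least $2(\sqrt{\epsilon L_2}-\sqrt P)^2/\Delta$ flooding iterations to reach a bit erasure probability $P<\epsilon L_2$. For the classical capacity-achieving sequences and small $P$, this is about $\epsilon/\Delta$. They proved bounds of the same order for several accumulator-based ensembles, and they expected the order to persist under other message schedules. Degree distributions that make BP converge quickly were designed numerically in [7], [8].

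Olmos, Murillo-Fuentes and Pérez-Cruz [9] derived a stronger peeling algorithm, the TEP decoder, from tree-structure expectation propagation. When a check has two unknowns, this decoder merges them. They found that it lowers the error rate at finite lengths, through the cycles of the Tanner graph. They also observed that an ensemble whose BP threshold is already optimal leaves it no room to improve the threshold.

In this paper we ask whether, for capacity-approaching ensembles, merging saves *time*. We count parallel rounds and optimize the degree distributions for this count. For standard irregular ensembles of infinite length, and a target such as $P=\Delta^2$, we prove that

$$
T_{\rm TEP}=(1+o(1))\sqrt{\frac{27\,\epsilon}{2\,\Delta}},\qquad T_{\rm BP}\ge(1-o(1))\frac{4\,\epsilon}{\Delta}\qquad(\Delta\to0). \tag{1}
$$

At $\epsilon=1/2$ and $\Delta=10^{-3}$, the two leading terms are about 82 and 2000. The lower bounds need no assumption on $L_2$ or on the spread of the check degrees. The upper bound is attained by explicit check-regular ensembles of logarithmic density.

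The saving does not come from cycles. On the extrinsic information transfer (EXIT) chart, a BP round leaves the check curve horizontally, and we show that a TEP round leaves it along the tangent. In a tunnel of width $g$, the step length therefore grows from order $g$ to order $\sqrt g$. A TEP round costs more than a BP round, but at lengths polynomial in $1/\Delta$ the extra factor is only $O(\log(1/\Delta))$.

Section II defines the parallel schedule, and Section III derives its density evolution. Section IV proves (1). Section V treats finite lengths and parallel time, and Section VI concludes. The longer proofs are in the appendices. Throughout, $\epsilon\in(0,1)$ is fixed and constants may depend on it.

## II. The TEP Decoder with a Parallel Schedule

### A. Rounds

We describe the state of the decoder by a partition of the variables together with one extra vertex $*$, which stands for the constant zero. The decoder knows the sum of any two members of a class. The *decoded* variables are those in the class of $*$. Initially these are the received variables, and each erased variable forms a class by itself.

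For bookkeeping, join $*$ to every check of odd degree. A class is *odd* for a check $c$ if $c$ has an odd number of edges into it. The *residual degree* of $c$ is the number of its odd classes other than the class of $*$. This is the degree of $c$ in the residual graph of [9]. The total number of odd classes is even, so $c$ has residual degree one or two exactly when it has two odd classes. *Processing* $c$ merges these two classes.

**Definition 1.** A *TEP round* processes all checks that have residual degree one or two when the round begins. A *BP round* solves all checks that have exactly one edge to undecoded variables when the round begins.

BP rounds correspond to iterations of the flooding schedule. The next lemma shows that lower bounds on TEP rounds apply to any other way of batching the TEP operations.

**Lemma 1.** *Suppose the TEP decoder is run in $T$ batches, each of which processes some of the checks that have residual degree one or two when that batch begins. Every variable decoded in this way is decoded after $T$ TEP rounds.*

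*Proof.* Let the partition $\pi'$ be coarser than $\pi$, and let $c$ have two odd classes in $\pi$. Either they lie in the same class of $\pi'$, or they lie in the only two odd classes of $c$ in $\pi'$. In both cases they are together after a round applied to $\pi'$. By induction, the partition after $t$ rounds is coarser than the partition after $t$ batches. ∎

### B. Cost of a round

Consider a graph with $E$ edges, and a parallel random-access machine with concurrent reads and writes (CRCW PRAM) that has $E$ processors. Each variable stores a representative of its class and its sum with that representative.

Sorting the edges by check and class, and then taking prefix sums, gives every residual equation in time $O(\log E)$ [10]. Next, create two vertices for each class, one for each value of its representative. An equation between two classes joins the compatible values. The connected components of this graph give the new classes and sums, and they can be found in time $O(\log E)$ [11]. Hence a TEP round takes time $O(\log E)$.

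### C. Relation to earlier work

The TEP operations are those of [9], where they are performed one at a time. Pfister and Sason [12] had used the merging of degree-two checks as a tool of analysis. Shortening chains while removing leaves is the principle of parallel tree contraction, due to Miller and Reif [13]. The rank used in Appendix A is the Horton–Strahler number of a derivation tree. Its link with Newton's method is due to Esparza, Kiefer and Luttenberger [14], and our tangent rule is a version of that link in which only the check equation is linearized.

Like [6], our converse compares the decoding trajectory with the area between the EXIT curves [15]. Ma and Yang [7] used a flatness property, under restrictions on the degrees, to approximate the number of BP iterations by an integral. Lemma 3 plays that role here. Our ensembles are a perturbation of the right-regular sequence of Shokrollahi [4]. We know of no earlier analysis of the number of TEP rounds near capacity.

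## III. Evolution of the Erasure Probability

### A. Ensembles

A *degree distribution (DD) pair* consists of polynomials $\lambda(x)=\sum_{d\ge2}\lambda_dx^{d-1}$ and $\rho(x)=\sum_{d\ge2}\rho_dx^{d-1}$ with nonnegative coefficients and $\lambda(1)=\rho(1)=1$, whose design rate

$$R=1-\frac{\int_0^1\rho}{\int_0^1\lambda}$$

is positive. A code of length $n$ is drawn by matching variable sockets to check sockets uniformly at random [3]. We write

$$L(y)=\frac{\int_0^y\lambda}{\int_0^1\lambda}=\sum_dL_dy^d,\qquad \varphi(x)=\rho(1-x).$$

Since $R>0$, some checks have degree at least three. Thus $\varphi$ is strictly decreasing and strictly convex on $[0,1]$.

### B. The tangent rule

We treat both decoders together, with $k=1$ for BP and $k=2$ for TEP. Let

$$\ell_1(b,x)=\varphi(b),\qquad \ell_2(b,x)=\varphi(b)+\varphi'(b)(x-b).$$

Starting from $x_0=\epsilon$ and $y_0=1$, define $x_t\in[0,x_{t-1}]$ and $y_t$ by

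$$
y_t=1-\ell_k(x_{t-1},x_t),\qquad x_t=\epsilon\lambda(y_t), \tag{2}
$$

and put $P_t=\epsilon L(y_t)$. For $k=2$ this recursion is implicit.

**Lemma 2.** *For each $t\ge1$, the function $F_t(x)=\epsilon\lambda(1-\ell_k(x_{t-1},x))$ has a unique fixed point $x_t$ in $[0,x_{t-1}]$. Moreover, $0<x_t<x_{t-1}$, $F_t'(x_t)<1$, and $F_t(x)\le x$ on $[x_t,x_{t-1}]$.*

*Proof.* Assume that $b=x_{t-1}$ is positive and that $\epsilon\lambda(1-\varphi(b))<b$. This is true for $b=\epsilon$. For $0\le x<b$ we have $0<\ell_k(b,x)<\varphi(x)\le1$. Hence $F_t$ is convex on $[0,b]$, with $F_t(0)>0$ and $F_t(b)<b$. All the claims follow from these three facts. Finally, $\epsilon\lambda(1-\varphi(x_t))<F_t(x_t)=x_t$, so the assumption passes to $x_t$. ∎

**Theorem 1.** *Fix a DD pair and $t\ge0$. As $n\to\infty$, the expected fraction of undecoded variables after $t$ rounds tends to $P_t$, computed with $k=1$ for BP and $k=2$ for TEP.*

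*Proof.* The case $k=1$ is ordinary density evolution [3]. The case $k=2$ is proved in Appendix A. ∎

## IV. The Number of Rounds near Capacity

### A. A lower bound for every DD pair

Fix a DD pair, a decoder $k\in\{1,2\}$ and a number of rounds $T\ge1$. We combine the gap to capacity and the residual erasures into

$$\delta=\frac{1-\epsilon-R+P_T}{1-R}.$$

**Theorem 2.** *For every $\eta>0$ there is $\delta_0>0$, depending only on $\epsilon$ and $\eta$, such that $\delta\le\delta_0$ implies*

$$T^k\,\delta\ \ge\ (1-\eta)\,\frac{(k+1)^{k+1}}{k!}.$$

*The constant on the right is $4$ for BP and $27/2$ for TEP.*

We first express $\delta$ as an area. Let $m=\int_0^1\rho$, and define

$$
w(x)=\begin{cases}1-y_T,&0\le x\le x_T,\\ 1-\lambda^{-1}(x/\epsilon),&x_T\le x\le\epsilon,\\ 0,&\epsilon\le x\le1,\end{cases}
\qquad g=\varphi-w .
$$

Integrating along the other axis gives $\int_0^1w=\epsilon\int_{y_T}^1\lambda=(\epsilon-P_T)\int_0^1\lambda$. Therefore

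$$\int_0^1g=m\delta. \tag{3}$$

For $1\le t\le T$, Lemma 2 gives $w(x)\le\ell_k(x_{t-1},x)$ on $[x_t,x_{t-1}]$, with equality at $x_t$. By Taylor's formula,

$$
g(x)\ \ge\ \int_x^{x_{t-1}}|\varphi^{(k)}(s)|\,(s-x)^{k-1}\,ds\qquad(x_t\le x\le x_{t-1}), \tag{4}
$$

again with equality at $x=x_t$. It follows that $g\ge0$ on all of $[0,1]$, and that $\delta>0$. Define the step length $h(x)=x_{t-1}-x_t$ for $x\in(x_t,x_{t-1}]$. Then

$$\int_{x_T}^{\epsilon}\frac{dx}{h(x)}=T. \tag{5}$$

The check degrees may be spread over many scales, so we separate them. Let $\nu_d=\rho_d/(dm)$ be the fraction of checks of degree $d$, so that

$$\varphi=m\sum_d\nu_d\varphi_d,\qquad\varphi_d(x)=d(1-x)^{d-1}.$$

Let $p_j$ be the sum of $\nu_d$ over the block $2^j\le d<2^{j+1}$. Fix $B,K\ge2$ and put

$$W_j=[2^{-j}/B,\ 2^{-j}B],\qquad W_j^+=(2^{-j-1}/B,\ 2^{-j+1}B)\cap[0,1].$$

Define $D_0$ by $(1-\epsilon)^{2D_0}=\sqrt\delta$. Call $j$ *good* if $p_j>0$, $2^j\ge D_0$, and

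$$\int_{W_j^+}\varphi\le Kmp_j,\qquad\int_{W_j^+}g\le K\delta\,mp_j. \tag{6}$$

Each point lies in at most $N_B=2\log_2(2B)+1$ of the sets $W_j^+$. By (3) and $\int_0^1\varphi=m$, each inequality in (6) fails on blocks of total mass at most $N_B/K$. Also,

$$m\delta\ge\int_\epsilon^1\varphi=m\sum_d\nu_d(1-\epsilon)^d,$$

so the blocks with $2^j<D_0$ have total mass at most $\sqrt\delta$. Hence

$$\sum_{j\text{ good}}p_j\ \ge\ 1-2N_B/K-\sqrt\delta. \tag{7}$$

Integrating (4) directly would lose a factor $k+1$. The next lemma avoids this loss. It rests on the fact that, at a good scale, the tunnel cannot narrow appreciably within one step.

**Lemma 3.** *Fix $B$, $K$ and $\eta'\in(0,1)$. If $\delta$ is small enough in terms of $\epsilon,B,K,\eta'$, then every good $j$ satisfies $W_j\subset(x_T,\epsilon)$ and*

$$g(x)\ge(1-\eta')\,|\varphi^{(k)}(x)|\,h(x)^k/k!\qquad(x\in W_j).$$

*Proof.* The proof is in Appendix B. ∎

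*Proof of Theorem 2.* All the derivatives $\varphi_d^{(k)}$ have the same sign. Integrating Lemma 3 over the union of the good windows and using (3), we obtain

$$
\delta\ \ge\ \frac{1-\eta'}{k!}\sum_{j\text{ good}}\ \sum_{2^j\le d<2^{j+1}}\nu_d\int_{W_j}|\varphi_d^{(k)}|\,h^k .
$$

By Hölder's inequality and (5),

$$\int_{W_j}|\varphi_d^{(k)}|\,h^k\ \ge\ T^{-k}\Big(\int_{W_j}|\varphi_d^{(k)}|^{1/(k+1)}\Big)^{k+1}.$$

For $d$ in block $j$, the window $W_j$ contains $[2/(Bd),B/d]$. As $d\to\infty$, the integral of $|\varphi_d^{(k)}|^{1/(k+1)}$ over this interval tends to

$$I_B=\int_{2/B}^Be^{-s/(k+1)}\,ds.$$

All degrees in good blocks are at least $D_0$, which tends to infinity as $\delta\to0$. By (7),

$$T^k\delta\ \ge\ (1-\eta')(1-2N_B/K)\,I_B^{k+1}/k!-o(1),$$

uniformly over DD pairs. Since $I_B\to k+1$ as $B\to\infty$, it remains to take $B$ large, then $K$ large and $\eta'$ small. ∎

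### B. Ensembles that attain the TEP bound

**Theorem 3.** *Fix $\eta>0$. For all small enough $\Delta>0$ there is a DD pair with design rate at least $1-\epsilon-\Delta$, a single check degree $r=O(\log(1/\Delta))$, and maximum variable degree $O(\Delta^{-2})$, with the following property. For every $P\in(0,1/4]$, the TEP recursion reaches $P_T\le P$ for some*

$$T\le(1+\eta)\sqrt{\frac{27\,\epsilon}{2\,\Delta}}+\log_2\log_2\frac1P .$$

The equality case of Hölder's inequality suggests a tunnel whose height is proportional to $(\varphi'')^{1/3}$. For one large check degree, the corresponding horizontal width is proportional to $(1-y)^{-2/3}$. We subtract a regularized version of this profile from the series used in [4].

Fix an integer $M\ge1$, and let $\kappa>0$ be small. In this subsection, asymptotic notation refers to $\kappa\to0$ with $M$ fixed. Put

$$
r=1+\Big\lceil\frac{2\ln(1/\kappa)}{\ln(1/(1-\epsilon))}\Big\rceil,\qquad\alpha=\frac1{r-1},\qquad\theta=1-\kappa,\qquad\rho(x)=x^{r-1},
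$$

and define

$$
G(y)=(1-y)^{-2/3}-(1-y)^M,\qquad S(y)=1-(1-y)^\alpha-\alpha\kappa\,G(\theta y)=\sum_{i\ge1}s_iy^i. \tag{8}
$$

Let $N$ be the first index with $s_1+\dots+s_N\ge\epsilon$. Define $\epsilon\lambda(y)$ by truncating $S$ after $y^N$ and lowering the last coefficient so that $\lambda(1)=1$.

**Lemma 4.** *For small $\kappa$, all $s_i$ are positive and the construction gives a DD pair. It satisfies $\epsilon\lambda\le S$ on $[0,1]$, $N=\Theta(\kappa^{-2})$, and $0\le1-\epsilon-R\le(3+o(1))\epsilon\kappa$.*

*Proof.* The coefficients of $1-(1-y)^\alpha$ are

$$\beta_i=\frac\alpha i\prod_{j<i}\Big(1-\frac\alpha j\Big).$$

Uniformly in $i$ and in $\alpha\le1/6$,

$$1-\sum_{j\le i}\beta_j=\prod_{j\le i}\Big(1-\frac\alpha j\Big)=e^{-\alpha(\ln i+O(1))}. \tag{9}$$

In particular, $\beta_i=\Omega(\alpha i^{-7/6})$. The coefficients $\gamma_i$ of $G$ are $O(i^{-1/3})$, and $i^{5/6}\theta^i=O(\kappa^{-5/6})$. Hence $\alpha\kappa|\gamma_i|\theta^i=O(\kappa^{1/6}\beta_i)$, which gives $s_i>0$.

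Next, $\alpha\kappa\sum_i|\gamma_i|\theta^i=O(\alpha\kappa^{1/3})$. Thus $S(1)\to1$ and $N$ exists. Since $\beta_N\le\alpha$, the left side of (9) at $i=N$ equals $1-\epsilon+O(\alpha)$. Taking logarithms gives $\ln N=2\ln(1/\kappa)+O(1)$.

The discarded coefficients sum to at most one and have exponents at least $N$. Also, $\int_0^1(1-(1-y)^\alpha)\,dy=1/r$ and $0\le\int_0^1G(\theta y)\,dy\le3$. Therefore

$$0\le\frac{1-\epsilon-R}{1-R}=r\Big(\frac1r-\epsilon\int_0^1\lambda\Big)\le3r\alpha\kappa+\frac rN=(3+o(1))\kappa.$$

This implies $1-R\to\epsilon$ and the stated bound. ∎

We follow the recursion in the coordinate $z(x)=-\ln\varphi(x)=-\alpha^{-1}\ln(1-x)$. Let $H(z)=G(\theta(1-e^{-z}))$. Both $G$ and $H$ are increasing, and

$$G(y)\ge(1-y)^{-2/3}-1\ge\tfrac23\,y\,(1-y)^{-2/3}. \tag{10}$$

In particular, $H(z)\ge z/2$ for $0\le z\le\kappa^2$. The next two lemmas allow small errors, which we need in Section V.

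**Lemma 5.** *Let $0\le a\le b<1$ and $y=1-\ell_2(b,a)$. If $a\le\epsilon\lambda(y)+\xi$, then*

$$\tfrac12\big(z(b)-z(a)\big)^2\ \ge\ \kappa H(z(a))-\xi/\alpha.$$

*Proof.* Put $u=z(b)-z(a)$. Then

$$1-y=e^{-z(b)}\Big(1+\frac{e^{\alpha u}-1}{\alpha}\Big)\ge e^{-z(b)}(1+u)\ge e^{-z(a)-u^2/2}.$$

Hence $(1-y)^\alpha\ge1-a-\alpha u^2/2$. By Lemma 4,

$$a-\xi\le S(y)\le a+\alpha u^2/2-\alpha\kappa\,G(\theta y).$$

By convexity, $y\ge1-\varphi(a)$, so $G(\theta y)\ge H(z(a))$. ∎

**Lemma 6.** *Let $3\ln(1/\kappa)\ge z_0\ge z_1\ge\dots\ge0$. Suppose that $(z_{t-1}-z_t)^2\ge2\theta\kappa H(z_t)$ whenever $t\ge1$ and $z_t\ge\kappa^2$. Then $z_t<\kappa^2$ for some $t\le(J_M+o(1))/\sqrt{2\kappa}$, where*

$$J_M=\int_0^\infty\big(e^{2z/3}-e^{-Mz}\big)^{-1/2}dz.$$

*Moreover, $J_M\to3$ as $M\to\infty$.*

*Proof.* Let $\zeta_i=\kappa^2(1+\kappa^{1/4})^i$. For $i\ge0$, the number of terms $z_t$ in $[\zeta_i,\zeta_{i+1})$ is at most

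$$1+\frac{\zeta_{i+1}-\zeta_i}{\sqrt{2\theta\kappa H(\zeta_i)}}\ \le\ 1+\frac{1+\kappa^{1/4}}{\sqrt{2\theta\kappa}}\int_{\zeta_{i-1}}^{\zeta_i}H^{-1/2}.$$

Only $O(\kappa^{-1/4}\ln(1/\kappa))=o(\kappa^{-1/2})$ indices $i\ge0$ have $\zeta_i\le z_0$. It therefore suffices to show that $\int_0^{3\ln(1/\kappa)}H^{-1/2}\to J_M$. By (10),

$$H(z)^{-1/2}=O\big((1-e^{-z})^{-1/2}(e^{-z/3}+\kappa^{1/3})\big).$$

On $z\le\ln(1/\kappa)$ we have $\kappa^{1/3}\le e^{-z/3}$, so dominated convergence applies. The remaining range contributes $O(\kappa^{1/3}\ln(1/\kappa))$. The limit of $J_M$ also follows by dominated convergence, since $J_1<\infty$. ∎

*Proof of Theorem 3.* Choose $M$ with $J_M<3\sqrt{1+\eta}$, and set

$$\kappa=\frac{\Delta}{3(1+\eta)\epsilon}. \tag{11}$$

By Lemma 4, the degrees are as stated and the gap to capacity is at most $(1+o(1))\Delta/(1+\eta)$.

Let $z_t=z(x_t)$, so that $z_0=2\ln(1/\kappa)+O(1)$. Lemma 5 with $\xi=0$ and Lemma 6 give $z_t<\kappa^2$ within $(J_M+o(1))/\sqrt{2\kappa}$ rounds. From then on, Lemma 5 gives $z_{t-1}^2\ge2\kappa H(z_t)\ge\kappa z_t$, that is,

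$$z_t/\kappa\le(z_{t-1}/\kappa)^2.$$

Since $P_{t+1}\le y_{t+1}\le1-\varphi(x_t)\le z_t$, a further $\log_2\log_2(1/P)+O(1)$ rounds suffice. The strict inequality in the choice of $M$ absorbs the lower-order terms. ∎

### C. The optimal number of rounds

Let $T_{\rm TEP}(\Delta,P)$ be the least $T$ for which some DD pair of design rate at least $1-\epsilon-\Delta$ has $P_T\le P$ under TEP decoding. Define $T_{\rm BP}(\Delta,P)$ in the same way.

**Corollary 1.** *Let $\Delta\to0$, with $P=o(\Delta)$ and $\log\log(1/P)=o(\Delta^{-1/2})$. Then (1) holds.*

*Proof.* The quantity $\delta=1-(\epsilon-P_T)/(1-R)$ is nonincreasing in $R$ and increasing in $P_T$. Every admissible pair therefore has $\delta\le(\Delta+P)/(\epsilon+\Delta)=(1+o(1))\Delta/\epsilon$. Apply Theorems 2 and 3. ∎

## V. Parallel Decoding in the Finite-Length Regime

Our bound on the cost of a round grows with the length, so Corollary 1 does not by itself bound the decoding time. We now show that a polynomial length is enough.

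Take the DD pair of Theorem 3, with $\kappa$ as in (11). At length $n$, use $\lfloor nL_d\rfloor$ variables of degree $d$, and give the remaining variables degree two. Then raise fewer than $r$ degrees from two to three, so that $r$ divides the number of edges.

**Theorem 4.** *Fix $\eta>0$. There are constants $C_0,c_0>0$ such that, for all small enough $\Delta$ and all $n\ge\Delta^{-C_0}$, each of the following holds with probability at least $1-e^{-\sqrt n}$ over this ensemble and the channel.*

*(a) After at most $(1+\eta)\sqrt{27\epsilon/(2\Delta)}$ TEP rounds, at most $\kappa^2n=O(\Delta^2n)$ variables are undecoded.*

*(b) After $\lfloor c_0/\Delta\rfloor$ BP rounds, at least $\epsilon n/60$ variables are undecoded.*

*Proof.* The proof is in Appendix C. ∎

As in [2], a few additional checks forming an expander [16] remove the remaining erasures.

**Corollary 2.** *Fix $\eta>0$. For all small enough $\Delta$ there is a binary linear code of length $n=\lceil\Delta^{-C_0}\rceil$ and rate at least $1-\epsilon-\Delta$, with $O(\log(1/\Delta))$ edges per bit, that has the following property. With probability at least $1-e^{-\sqrt n}$, the TEP decoder recovers the whole codeword within*

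$$(1+\eta)\sqrt{27\epsilon/(2\Delta)}+O(\log(1/\Delta))$$

*rounds. On a CRCW PRAM with one processor per edge, this takes time $O(\Delta^{-1/2}\log(1/\Delta))$.*

*Proof.* By averaging, fix a graph for which Theorem 4(a) holds with the stated probability over the channel. Put $d_0=\lceil2\log_2(1/\kappa)\rceil+4$. Add $\lceil256\,d_0\kappa^2n\rceil$ new checks, and send $d_0$ independent uniform edges from each variable to these checks.

For $s\le\kappa^2n$, the probability that some $s$ variables have fewer than $3d_0s/4$ new neighbors is at most

$$\binom ns2^{d_0s}\Big(\frac{s}{256\kappa^2n}\Big)^{d_0s/4}\le\big(e\kappa^{-2}2^{-d_0}\big)^s\le(e/16)^s.$$

The sum over $s\ge1$ is less than one, so we can fix edges for which no such set exists. Then any $s\le\kappa^2n$ variables send exactly one edge to at least $d_0s/2$ new checks. Once at most $\kappa^2n$ variables are undecoded, every round therefore decodes at least half of them.

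By Lemma 1, the new checks do not slow the earlier rounds. The new checks and the rounding cost $o(\Delta)$ in rate, which is covered by the slack in the proof of Theorem 3. The time bound follows from Section II-B. ∎

## VI. Conclusions

For standard LDPC ensembles near the capacity of the BEC, processing degree-two checks reduces the number of rounds from at least order $1/\Delta$ to order $1/\sqrt\Delta$. We have determined the optimal leading constant for the TEP decoder and constructed ensembles that approach it. At polynomial lengths, the same order holds for the parallel time, up to one logarithmic factor.

The converse concerns BP and TEP rounds on unstructured ensembles, with the length tending to infinity first. It does not cover protograph or spatially coupled codes, or other parallel algorithms. We also do not claim that the constant $4$ for BP is attained. Whether structured sparse graphs allow fewer than order $\Delta^{-1/2}$ TEP rounds is left open.

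## Appendix A. The Tangent Rule. Proof of Theorem 1

A TEP round can act at unbounded distance, so the usual locality argument does not apply directly. We first analyze the decoder on the limiting tree. We then show that each outcome there is determined by a finite neighborhood. The bookkeeping edges to $*$ are ignored in this appendix.

*1) Rounds on a tree.* Consider a locally finite Tanner tree, and let $U_t$ be the set of undecoded variables after $t$ rounds. Let $\Gamma_t$ be the graph on $U_t$ whose edges are the checks with exactly two neighbors in $U_t$. A *seed* of $\Gamma_t$ is a variable that is the only neighbor in $U_t$ of some check.

We claim that the undecoded classes after round $t+1$ are the components of $\Gamma_t$ that have no seed. By induction, each undecoded class after round $t$ is a singleton or a component of $\Gamma_{t-1}$, and its edges persist in $\Gamma_t$. In a tree, a check can have two neighbors in such a class only if it is one of these edges. Every other check has residual degree equal to its number of neighbors in $U_t$. The claim follows.

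*2) Derivations.* A received variable has a trivial *derivation*, of rank zero. A derivation of an erased variable $v$ consists of an adjacent check $c$ and, for every other neighbor of $c$, a derivation that does not contain $c$. Derivations are required to be finite. The rank is $\max(r_1,r_2+1)$, where $r_1\ge r_2$ are the two largest ranks of the constituent derivations, and $r_2=0$ if there is only one.

We claim that $v\notin U_t$ if and only if $v$ has a derivation of rank at most $t$.

Suppose first that $v$ has a nontrivial derivation of rank at most $t$, starting with $c$. By induction on its size, the other neighbors of $c$ are outside $U_t$, and at most one of them is in $U_{t-1}$. If $v\in U_{t-1}$, then $v$ is a seed of $\Gamma_{t-1}$, or it is adjacent in $\Gamma_{t-1}$ to a variable decoded in round $t$. Thus $v\notin U_t$.

Conversely, order the decoded variables first by the round $t$ in which they are decoded, and then by their distance to a seed in $\Gamma_{t-1}$. Received variables come first. For an erased decoded variable $v$, let $c(v)$ be a check that makes it a seed, or else the first edge of a shortest path to a seed. All other neighbors of $c(v)$ come strictly before $v$, and at most one is decoded in the same round. In particular, $v\mapsto c(v)$ is injective. Induction along this well-founded order builds a derivation of $v$ whose rank is at most its round.

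*3) The recursion.* For every fixed radius, the neighborhood of a uniformly chosen variable converges in distribution to that of the root of a random tree [3]. The root has degree distribution $L$. The other variables and the checks have offspring generating functions $\lambda$ and $\rho$. Variables are erased independently with probability $\epsilon$.

For a variable $u$, let $\tau_u$ be the least rank of a derivation within its subtree, with $\tau_u=\infty$ if there is none. For a check $c$, let $\tau_c=\max(r_1,r_2+1)$, computed from the values $\tau_u$ of its children. Then $\tau_u>t$ exactly when $u$ is erased and all its children have $\tau_c>t$. For $t\ge1$, we have $\tau_c\le t$ exactly when all children have $\tau_u\le t$ and at most one has $\tau_u=t$.

Write $\tilde x_t=\Pr(\tau_u>t)$ for a non-root variable, and $\tilde y_t=\Pr(\tau_c>t)$. Independence of the subtrees gives $\tilde x_t=\epsilon\lambda(\tilde y_t)$ and

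$$1-\tilde y_t=\rho(1-\tilde x_{t-1})+\rho'(1-\tilde x_{t-1})(\tilde x_{t-1}-\tilde x_t).$$

Since $\tilde x_0=\epsilon$ and $\tilde x_t\le\tilde x_{t-1}$, Lemma 2 identifies these numbers with $x_t$ and $y_t$. By part 2, the root is in $U_t$ with probability $\epsilon L(y_t)=P_t$.

*4) Undecoded classes are finite.* Suppose that a downward path $v_0,c_1,v_1,\dots,c_s,v_s$ lies in an undecoded class after round $t$. Each child $u\ne v_i$ of $c_i$ has a derivation of rank at most $t-1$. This derivation cannot contain $c_i$, since $v_i$ would then be decoded. Hence $\tau_u\le t-1$. Furthermore, each $v_i$ with $0<i<s$ is erased, and its children off the path have $\tau_c>t$.

These conditions concern disjoint subtrees. The expected number of such paths from a given $v_0$ is therefore at most a constant times

$$\big[\epsilon\lambda'(y_t)\,\rho'(1-x_{t-1})\big]^{s-1}=F_t'(x_t)^{s-1}.$$

By Lemma 2, this tends to zero as $s\to\infty$. An infinite class would contain an infinite downward path, so almost surely all undecoded classes are finite.

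*5) Passage to finite graphs.* The *outcome* at $v$ after round $t$ records whether $v$ is decoded and, if it is not, its class. Say that a ball around $v$ *certifies* the outcome if the outcome is the same in every Tanner graph that has this ball, with the same erasures in it.

On a tree whose undecoded classes are all finite, every outcome is certified by some finite ball. This is clear for $t=0$. In round $t+1$, it suffices to consider $v\in U_t$, and there are two cases.

- If $v$ is decoded, a finite chain of checks of residual degree two leads from its old class to a check of residual degree one. The previous outcomes at $v$ and at the neighbors of these checks force $v$ to be decoded.
- If $v$ is not decoded, its new class is finite. The outcome is forced by the previous outcomes at all neighbors of the checks adjacent to that class.

In both cases only finitely many previous outcomes are involved, so the induction continues.

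Thus the probability that the ball of radius $s$ does not certify the root's outcome tends to zero as $s\to\infty$. Letting first $n\to\infty$ and then $s\to\infty$ proves the theorem. ∎

## Appendix B. Flatness at a Good Scale. Proof of Lemma 3

A function $f$ is *completely monotone* on an interval if $(-1)^if^{(i)}\ge0$ there for all $i\ge0$. Such a function satisfies $|f^{(i+1)}(z)|\le|f^{(i)}(z-s)|/s$ for $s>0$. By the Arzelà–Ascoli theorem, a pointwise bounded sequence of these functions on an open interval has a subsequence that converges, with all derivatives, uniformly on compact sets. We use this fact twice.

Suppose the lemma is false. Take a sequence of counterexamples with $\delta\to0$, each with a good index $j$ at which the conclusion fails. Then $D=2^j\to\infty$. On $I=(1/(2B),2B)$, define

$$\hat f(z)=\frac{f(z/D)}{mp_jD}\qquad\text{for }f=\varphi,\ w,\ g.$$

By (6), $\int_I\hat\varphi\le K$ and $\int_I\hat g\to0$.

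*1) The check curve.* The function $\hat\varphi$ is completely monotone, and $\hat\varphi(z)\le K/(z-1/(2B))$. Along a subsequence, it converges with all derivatives to a function $\psi$, uniformly on compact subsets of $I$. The degrees in block $j$ alone give

$$|\hat\varphi^{(i)}(z)|\ge(1-2/D)^2(1-z/D)^{2D}\qquad(i=0,1,2).$$

Hence $\psi$, $-\psi'$ and $\psi''$ are all at least $e^{-2z}$.

*2) The variable curve.* The functions $\hat w=\hat\varphi-\hat g$ are nonincreasing and converge to $\psi$ locally in $L^1$. They therefore converge pointwise. Since $\hat w$ is constant to the left of $Dx_T$ and $\psi$ is strictly decreasing, we have $\limsup Dx_T\le1/(2B)$. Also, $D\epsilon\to\infty$. Every compact subset of $I$ thus lies eventually in $(Dx_T,D\epsilon)$. In particular, $W_j\subset(x_T,\epsilon)$.

On this range, $\hat w$ is the inverse of the completely monotone function

$$u\longmapsto D\epsilon\,\lambda(1-mp_jDu).$$

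These functions converge pointwise to $\psi^{-1}$ on $\psi(I)$. By the compactness fact, their derivatives also converge, uniformly on compact sets. The derivative of $\psi^{-1}$ does not vanish, so we may invert again. We conclude that

$$\hat g,\ \hat g',\ \hat g''\to0\quad\text{uniformly on compact subsets of }I. \tag{12}$$

*3) One step.* Let $z\in[1/B,B]$ be a rescaled point at which the inequality of the lemma fails. Let $(a,b]$ be the rescaled step containing $z$, and put $\hat h=b-a$. Both (4) and the inequality of the lemma are invariant under the rescaling.

We have $\hat h\to0$. Otherwise, along a subsequence, $[a,b]$ would contain an interval $[z',z'+s]\ni z$ of fixed length $s<1/(4B)$. By (4) and part 1, $\hat g(z')$ would stay bounded away from zero, contrary to (12).

The equality case of (4) now gives

$$\hat g(a)=(1+o(1))\,|\hat\varphi^{(k)}(z)|\,\hat h^k/k!=\Theta(\hat h^k). \tag{13}$$

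If $k=1$, then (12) gives $\hat g(z)=\hat g(a)+o(\hat h)$.

If $k=2$, we control the slope through the nonnegativity of $\hat g$, as in Glaeser's inequality. For any fixed $Q>1$, (12) gives

$$0\le\hat g(a+Q\hat h)=\hat g(a)+Q\hat h\,\hat g'(a)+o(\hat h^2).$$

Thus $\hat h\,\hat g'(a)\ge-\hat g(a)/Q-o(\hat h^2)$. Since $0\le z-a\le\hat h$, it follows that $\hat g(z)\ge(1-1/Q)\hat g(a)-o(\hat h^2)$.

As $Q$ is arbitrary, in both cases $\hat g(z)\ge(1-o(1))\hat g(a)$. Together with (13), this contradicts the choice of $z$. ∎

## Appendix C. Finite Lengths. Proof of Theorem 4

*1) An auxiliary decoder.* The *raw degree* of a check is its number of edges to undecoded variables. At the start of a round, declare *active* all checks of raw degree at most $k$. A *step* solves one active check of raw degree one. The round ends when no such check remains.

For $k=1$, this is a BP round. For $k=2$, the TEP decoder is always at least as far advanced. To see this, assume that it is so at the start of a round, and let a step decode $v$ through $c$. At the start of the round, $c$ had at most one further edge to an undecoded variable $u$, and $u$ was decoded in an earlier step. After the TEP round, $v$ is in the class of $u$, or in the class of $*$ if there is no such $u$. Induction on the steps shows that TEP decodes $v$. It therefore suffices to analyze the auxiliary decoder.

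*2) Revealing the graph.* We use random labels on the sockets, in the spirit of [17]. Let $E$ be the number of sockets on each side, so that $2n\le E\le rn$. Give all sockets independent uniform labels in $[0,1]$. When a socket *requests* its partner, we *select* the unmatched socket with the largest label on the opposite side.

First, all sockets of received variables request their partners. In each later step, the last unmatched socket of an active check requests its partner. The variable found is decoded, and its other sockets then request their partners. Requests follow a fixed order that does not use the labels. If the decoder stops, we complete the matching by further requests.

Let $X$ and $Y$ be the most recently selected labels on the check side and the variable side, both initially one. Let $A$ be the number of unmatched sockets on each side. Given the history, the unmatched labels are independent and uniform, on $[0,X]$ for checks and on $[0,Y]$ for variables. Each selected socket is therefore uniform among those available, and the matching has the correct distribution.

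Moreover, each selection multiplies $XY$ by an independent factor distributed as the maximum of $A$ uniform variables. The successive values of $XY$ are thus distributed as the decreasing order statistics of $E$ uniform variables. Put $\sigma=\kappa^{12}$. By the Dvoretzky–Kiefer–Wolfowitz inequality [18], with probability at least $1-2e^{-2E\sigma^2}$ we have at all times

$$|XY-A/E|\le\sigma. \tag{14}$$

*3) Counting sockets on both sides.* Between steps, a variable is undecoded exactly when it is erased and all its labels are below $Y$. Hence $A=V(Y)$, where

$$V(y)=\sum_v\deg(v)\,\mathbf 1\{v\text{ is erased and all its labels are below }y\}.$$

Let $q_c(x)$ count the labels of check $c$ below $x$. If $c$ has made no request, its raw degree is $q_c(X)$. Otherwise, its raw degree is zero and $q_c(X)\le1$. If a round begins with $X=b$, the active checks are therefore those with $q_c(b)\le k$. Between the steps of that round we have $A\ge C(b,X)$, with equality at the end of the round, where

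$$C(b,x)=\sum_c\big[q_c(x)-\mathbf 1\{q_c(x)=1,\ q_c(b)\le k\}\big].$$

For fixed arguments, the mean of $V(y)$ is $Ey\,\epsilon\lambda(y)+O(N^2)$, where the error comes from rounding. The mean of $C(b,x)$ is $Ex(1-\ell_k(b,x))$ for $x\le b$. Both are sums of at most $n$ independent terms bounded by $N+1=O(\kappa^{-2})$.

Take a grid of mesh $\Theta(\kappa^{15})$. By Hoeffding's inequality, except with probability $\kappa^{-O(1)}\exp(-\kappa^{O(1)}n)$, both sums are within $\kappa^{13}E$ of their means at all grid points, and each grid interval contains $O(\kappa^{15}E)$ labels. Moving an argument across one label changes either sum by at most $N+1$. Within a grid cell, the sums and their means therefore vary by $O(\kappa^{13}E)$. For $C_0$ large enough, we obtain for all $y$ and all $x\le b$

$$
|V(y)/E-y\,\epsilon\lambda(y)|\le\sigma,\qquad|C(b,x)/E-x(1-\ell_k(b,x))|\le\sigma. \tag{15}
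$$

Since $\epsilon\lambda_2=s_1\sim\alpha$ and $\epsilon\int_0^1\lambda\sim\alpha$, we have $L_2\to1/2$. With the same form of probability bound, at least $\epsilon n/60$ erased variables of degree two have both labels below $1/5$. For $C_0$ large enough, this event, (14) and (15) hold together with probability at least $1-e^{-\sqrt n}$. We assume all three from now on.

*4) An approximate recursion.* Let $X_t$ be the value of $X$ at the end of round $t$. After the received variables are removed we have $Y=1$, so $|X_0-\epsilon|\le2\sigma$.

Consider a moment between steps of round $t$ at which $A\ge2\kappa^5E$, and put $\tilde y=1-\ell_k(X_{t-1},X)$. By (14), both $X$ and $Y$ are at least $\kappa^5$. Combining (14) with (15), and dividing by $Y$ or by $X$, gives

$$|X-\epsilon\lambda(Y)|\le2\kappa^7,\qquad Y\ge\tilde y-2\kappa^7. \tag{16}$$

At the end of the round we also have $Y\le\tilde y+2\kappa^7$. Since $\lambda'\le N=O(\kappa^{-2})$, it follows that

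$$
X\ge\epsilon\lambda(\tilde y)-O(\kappa^5),\qquad\text{and at the end of the round}\quad X\le\epsilon\lambda(\tilde y)+O(\kappa^5). \tag{17}
$$

*5) Proof of (a).* Let $k=2$ and $z_t=z(X_t)$, so that $z_0\le3\ln(1/\kappa)$. Suppose that $t\ge1$ and $z_t\ge\kappa^2$. At the end of round $t$, we have $X_t\ge\alpha\kappa^2/2$ and $\tilde y\ge1-\varphi(X_t)\ge\kappa^2/2$. By (15), $A\ge2\kappa^5E$, so (17) applies.

Use Lemma 5 with $\xi=O(\kappa^5)$. Since $H(z_t)\ge\kappa^2/2$, we have $\xi/\alpha\le\kappa^2H(z_t)$. Hence

$$(z_{t-1}-z_t)^2\ge2\theta\kappa H(z_t).$$

By Lemma 6 and the choice of $M$, we reach $z_t<\kappa^2$ within the stated number of rounds. At that time $X_t\le\alpha\kappa^2$. By (14), the number of undecoded variables is at most

$$A/2\le rn(\alpha\kappa^2+\sigma)/2\le\kappa^2n.$$

*6) Proof of (b).* Let $k=1$. Suppose that round $t$ begins with $A\ge2\kappa^5E$ and $\tilde y=1-\varphi(X_{t-1})\ge1/4$, as the first round does.

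As long as $A\ge2\kappa^5E$, (16) and (17) give $Y\ge1/5$ and $X\ge s_1/4-O(\kappa^5)\ge\alpha/5$. By (14), we then have $A\ge\alpha E/30$. A step lowers $A$ by at most $N+1$, so the condition $A\ge2\kappa^5E$ persists through the round. At its end,

$$Y\ge1/5,\qquad X_t\ge\epsilon\lambda(1-\varphi(X_{t-1}))-O(\kappa^5).$$

Let $x^*=1-2^{-\alpha}$. For $x\le x^*$ we have $1-\varphi(x)\le1/2$, and (8) gives

$$\epsilon\lambda(1-\varphi(x))\ge S(1-\varphi(x))-2^{-N}\ge x-O(\alpha\kappa).$$

By monotonicity, $\min(X_t,x^*)$ falls by $O(\alpha\kappa)$ per round. It starts at $x^*$. The condition $\tilde y\ge1/4$ holds until it falls below $1-(3/4)^\alpha$, which is smaller than $x^*$ by $\Theta(\alpha)$.

Thus $Y\ge1/5$ for $\Omega(1/\kappa)=\Omega(1/\Delta)$ rounds. Throughout this time, the erased degree-two variables with both labels below $1/5$ remain undecoded, and there are at least $\epsilon n/60$ of them. ∎
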